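# THE COMPUTATIONAL POWER OF A SINGLE PATTERN OF PLASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static analog networks, general plastic networks and bi-valued plastic networks all decide **P/poly** in polynomial time, provided that the weights are chosen after the language. We fix the pattern of plasticity instead, and ask which languages it enables rational circuitry to decide. We answer for the *stable* patterns, those which gain nothing from being replayed. They include all static and all bi-valued patterns. In polynomial time, their classes are exactly the intersections $\mathbf P^\alpha\cap\mathbf P^\beta$, where $\alpha,\beta$ are binary sequences viewed as tally oracles. Every stable pattern is equivalent to three static real weights, but some are equivalent to no binary pattern, even one assisted by a real weight. Binary patterns can always decide the individual languages of a stable pattern without exceeding its power if and only if $\mathbf P=\mathbf{NP}$. Without time bounds, one static real weight yields exactly the principal Turing ideals, and two yield exactly the countable ones. All results concern noiseless saturated-linear networks with Boolean outputs, and we show that stability cannot be dropped from the characterization.

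*Keywords*: Plastic neural networks; analog computation; super-Turing; advice; normal forms; exact pairs; continua.

## 1. Introduction

A nervous system goes through one history of synaptic changes, and that history must serve all the tasks it performs. It is therefore of interest to know what a *given* history makes computable, and whether a simpler history could take its place.

Cabessa and Siegelmann [1] proved that plastic recurrent neural networks (RNNs) decide exactly **P/poly** in polynomial time. This holds for rational or real weights, and for bi-valued or general updates. They accordingly proposed bi-valued networks as a normal form. Their translation rounds the original weights and transmits the resulting digits through binary synapses. The new network decides the same language. However, its synapses now carry one particular choice of roundings, which other circuits can read and which may have been unavailable before. Two questions arise. What exactly is the power of one pattern of plasticity? And can a pattern be put in binary form without changing that power?

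We answer both questions for *stable* patterns, those whose power does not grow when their past values are shown again. Static and bi-valued patterns are always stable. We prove that the polynomial-time class of a stable pattern is the intersection of the classes of two binary patterns. Conversely, every such intersection is the class of three static real weights. Some of these classes belong to no binary pattern. The situation is summarized in Table 1, which refines the corresponding table of Ref. 1.

**Table 1.** The polynomial-time classes of individual patterns. Here $\alpha,\beta$ range over all binary sequences.

| | Static | Plastic (bi-valued) | Plastic (general, stable) |
|---|---|---|---|
| $\mathbb Q$ | $\mathbf P$ | $\mathbf P^\alpha$ | $\mathbf P^\alpha\cap\mathbf P^\beta$ |
| $\mathbb R$ | $\mathbf P^\alpha\cap\mathbf P^\beta$ | $\mathbf P^\alpha\cap\mathbf P^\beta$ | $\mathbf P^\alpha\cap\mathbf P^\beta$ |

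One may ask for less: that each single language of a stable pattern be decidable with a binary pattern which is no stronger than the original. We prove that this is always possible if and only if $\mathbf P=\mathbf{NP}$. We also show that the number of real weights matters. Two static weights realize the union of any increasing sequence of binary classes, and one does not.

## 2. The Model

We use the formal RNNs of Ref. 1. All cells start at $0$ and are updated by

$$x_i(t+1)=\sigma\Big(\sum_j a_{ij}(t)x_j(t)+\sum_j b_{ij}(t)u_j(t)+c_i(t)\Big),$$

where $\sigma(x)=\min(1,\max(0,x))$. A nonempty binary word is presented from time $0$, one bit per step, on a data line accompanied by a validation line. The network *classifies* the word at time $\tau$ if its two output cells are $0$ at all other times, while at time $\tau$ the validation output is $1$ and the data output is the answer, $0$ or $1$.

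A *pattern* of dimension $d$ is a sequence $w:\mathbb N\to[0,1]^d$. A *scheme* $\mathcal N$ is a network each of whose weights is a rational affine function of $d$ variables. Substituting $w(t)$ for these variables at time $t$ gives a plastic network $\mathcal N[w]$. Every network of Ref. 1 has this form, with $w$ the list of its rescaled weights. We write $\mathbf P[w]$ for the class of languages decided in polynomial time by some $\mathcal N[w]$, and $\mathbf{DEC}[w]$ for the corresponding class without time bound.

A pattern is *rational* if its values are rational, and *bi-valued* if each component takes at most two values. It is *binary* if $d=1$ and its values lie in $\{0,1\}$. It is *static* if it is constant, and we then identify it with a point of $[0,1]^d$.

A network sees each value $w(t)$ only once. To separate the content of a pattern from its transience, we define the *replay* $w^\circ$. It proceeds in rounds $m=1,2,\dots$, and round $m$ shows $w(0),\dots,w(m)$ in order, each for $m$ steps. Two additional binary components flip at the start of each round and of each showing, respectively. We call $w$ *stable* if $\mathbf P[w^\circ]=\mathbf P[w]$.

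We identify a binary sequence $\alpha$ with the tally language $\{1^{n+1}:\alpha(n)=1\}$. The classes $\mathbf P^\alpha$ and $\mathbf{REC}^\alpha$ consist of the languages decidable with oracle $\alpha$, in polynomial time and without time bound. The symbol $\oplus$ denotes interleaving. A sequence is *computable in polynomial time* if its first $n$ terms can be produced in time polynomial in $n$.

An *advice system* is a sequence $D=(D_n)_{n\ge1}$ of nonempty sets of words, with lengths bounded by a polynomial in $n$. A *selection* is an element $\nu$ of $\prod_nD_n$. A *clocked machine* $M$ is a polynomial-time Turing machine which, for some polynomial $p$, receives the input $u$ together with $\nu_1,\dots,\nu_{p(|u|)}$. Let $L(M,\nu)$ be its language, and put

$$\mathbf P^\nu=\{L(M,\nu):M\text{ clocked}\},\qquad \mathbf R(D)=\{L:\exists M\ \forall\nu\ \ L=L(M,\nu)\}.$$

Concatenating self-delimiting codes of the $\nu_n$ shows that $\mathbf P^\nu=\mathbf P^\alpha$ for some binary $\alpha$.

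An *$n$-approximation* of $w$ is a table of multiples of $2^{-n}$ in $[0,1]$ which lie within $2^{-n}$ of the numbers $w_i(t)$, for $i\le d$ and $t\le n$. These tables form an advice system. Its selections are the *names* of $w$, and its class is denoted by $\mathbf R[w]$. An $n$-approximation yields all coarser ones by rounding.

## 3. The Power of Fixed Weights: Previous Work

Static rational RNNs simulate stack machines with constant slowdown, their control states being held in Boolean cells [2]. Static real RNNs decide **P/poly** in polynomial time [3]. For plastic networks, the main result of Ref. 1 reads as follows.

**Theorem 1 (Ref. 1).** *The union of the classes $\mathbf P[w]$ is **P/poly**, whether $w$ ranges over all patterns, over the bi-valued rational ones, or over the static ones.*

Balcázar, Gavaldà and Siegelmann [4] and Cabessa and Strozecki [5] refined such unions by Kolmogorov complexity. In particular, Proposition 5 of Ref. 5 matches an individual weight with an individual advice, for weights in a Cantor set whose digits a network can read exactly. That restriction is harmless when only one language is to be decided. We shall see that it is not harmless for the class of a fixed tuple of weights.

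In computability theory, Miller [6] studied what can be computed from all names of a point. Finite tuples of reals have Turing degrees, while some infinite sequences of reals do not. Kihara [7] related the truth-table version of this notion, due to McNicholl and Rute, to topological dimension, Menger compacta and other continua. These are the closest precedents for our use of connected sets. They impose no polynomial time bounds and mainly compare points with one another, whereas we determine which classes of languages occur. Representing an ideal as the intersection of two principal ones is the exact pair method of Spector [8], developed for polynomial time by Ambos-Spies [9].

Finally, Gavaldà and Watanabe [10] showed that some languages in **P/poly** are not polynomial-time Turing equivalent to any tally language. Their question concerns oracle access to a language. Ours concerns access to a description of it, and is nearer to program obfuscation [11, 12].

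## 4. Results

All proofs are given in Appendix A.

### 4.1. *The power of stable patterns*

The first step is a machine characterization. Its nontrivial direction must overcome the fact that a continuous network cannot reliably round an arbitrary real.

**Lemma 2.**

(a) *For every pattern $w$, one has $\mathbf P[w]\subseteq\mathbf R[w]=\mathbf P[w^\circ]$.*

(b) *If $w$ is bi-valued (in particular, static) or is a replay, then $\mathbf P[w]=\mathbf R[w]$. Hence $w$ is stable.*

It follows that $\mathbf P[\alpha]=\mathbf P^\alpha$ for binary $\alpha$. Every bi-valued rational pattern has a class of this form, and every static rational pattern has class $\mathbf P$. The following main result completes Table 1.

**Theorem 3.** *For a class $\mathcal C$ of languages, the following are equivalent:*

(a) *$\mathcal C=\mathbf P[w]$ for a stable pattern $w$;*

(b) *$\mathcal C=\mathbf P[w]$ for a stable rational pattern $w$;*

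(c) *$\mathcal C=\mathbf P[w]$ for a bi-valued real pattern $w$;*

(d) *$\mathcal C=\mathbf P[r]$ for a static pattern $r\in[0,1]^3$;*

(e) *$\mathcal C=\mathbf P^\alpha\cap\mathbf P^\beta$ for binary sequences $\alpha,\beta$.*

Thus real weights can carry exactly what several sources have in common.

**Corollary 4.**

(a) *For stable patterns $v,w$, there is $r\in[0,1]^3$ with $\mathbf P[r]=\mathbf P[v]\cap\mathbf P[w]$.*

(b) *Suppose that $L$ has Boolean circuits with descriptions of length at most a polynomial $q(n)$. There is $r\in[0,1]^3$ such that $L\in\mathbf P[r]$, and $\mathbf P[r]\subseteq\mathbf P^\nu$ for every family $\nu$ of such descriptions.*

The stability hypothesis is needed in Theorem 3, since the classes in (e) are closed under reversal of words.

**Proposition 5.** *For Lebesgue-almost every $w\in[0,1]^{\mathbb N}$, the class $\mathbf P[w]$ is not closed under reversal. It is therefore the class of no static or bi-valued pattern.*

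### 4.2. *The price of the binary normal form*

By Theorem 1, every language of $\mathbf P[w]$ can be decided with a binary pattern. The next result determines whether this can be done without adding power.

**Theorem 6.** *The following are equivalent:*

(a) *$\mathbf P=\mathbf{NP}$;*

(b) *for every stable $w$ and every $L\in\mathbf P[w]$, there is a binary $\alpha$ with $L\in\mathbf P[\alpha]\subseteq\mathbf P[w]$;*

(c) *for every stable $w$, the class $\mathbf P[w]$ is the union of an increasing sequence of classes of binary patterns.*

### 4.3. *The number of real weights*

Given binary sequences $\alpha_0,\alpha_1,\dots$, let $\gamma_i=\alpha_0\oplus\dots\oplus\alpha_{i-1}$, with $\gamma_0$ the zero sequence.

**Theorem 7.** *For any $\alpha_0,\alpha_1,\dots$, there is a static pattern $r\in[0,1]^2$ such that*
$$\mathbf P[r]=\bigcup_i\mathbf P^{\gamma_i}\qquad\text{and}\qquad\mathbf{DEC}[r]=\bigcup_i\mathbf{REC}^{\gamma_i}.$$

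**Theorem 8.** *There is $r\in[0,1]^2$ such that $\mathbf P[r]\ne\mathbf P[(s,\beta)]$ for every constant $s\in[0,1]$ and every binary $\beta$. In particular, $\mathbf P[r]$ is the class of no bi-valued rational pattern and of no single static weight.*

The number three in Theorem 3 therefore cannot be replaced by one. By Theorems 6 and 7, it can be replaced by two if $\mathbf P=\mathbf{NP}$.

Without time bounds, the exact number is known. A *Turing ideal* is a nonempty class of languages closed under joins and Turing reductions. It is *principal* if it equals some $\mathbf{REC}^\alpha$.

**Theorem 9.** *For static patterns $r\in[0,1]^d$, the classes $\mathbf{DEC}[r]$ are exactly the principal Turing ideals if $d=1$, and exactly the countable Turing ideals if $d\ge2$.*

## 5. Discussion

Our results leave Theorem 1 intact, and show what its unions conceal. The possible values of binary synapses form a totally disconnected set, and every difference between two such patterns can be read by some network. Real weights can instead move continuously from one description of a language to another. A network whose outputs stay Boolean throughout this motion cannot change its answers, and so cannot tell the descriptions apart. Corollary 4(b) is thus an analog counterpart of best-possible obfuscation [12]. It holds unconditionally, while its binary counterpart is tied to $\mathbf P=\mathbf{NP}$.

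The output convention of Ref. 1 is essential here. It explains why Theorem 9 yields non-principal ideals although every pair of reals has a Turing degree. The digits of the weights are well defined, but a network need not be able to extract them with exactly Boolean outputs. We make no claim about hard-threshold readouts or noisy networks. The weights in our theorems are obtained by diagonalization, and are not asserted to be computable or typical.

## 6. Conclusion

For stable patterns, the polynomial-time normal form which preserves the entire computational power is a triple of real numbers. Two questions remain open. The first is whether two reals always suffice; a negative answer would imply $\mathbf P\neq\mathbf{NP}$. The second is to describe the classes of unstable patterns, for which the time at which information arrives also matters.

## Appendix A. Proofs of the Results

We describe networks by programs. By Ref. 2, a rational subnetwork can run any stack program, read Boolean cells and emit Boolean pulses. We add *registers* holding numbers in $[0,1]$. A cell with a self-loop of weight $1$ holds its value, and is cleared by a pulse of weight $-1$. It is loaded through a gate $\sigma(y+g-1)$, which equals $y$ when $g=1$ and $0$ when $g=0$. A program can thus assign to a register the value of $\sigma$ at a fixed affine combination of registers, with weights of the scheme as coefficients. It can branch on a register whose content is exactly $0$ or $1$.

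Given a register $x$, a dyadic $q\in[0,1]$ and an integer $n$, a program can build $q$ from its digits, form $\sigma(x-q)$, and double the result $n$ times. This *comparison* takes polynomial time and returns

$$\sigma(2^n(x-q))=\begin{cases}0&\text{if }x\le q,\\1&\text{if }x\ge q+2^{-n}.\end{cases}\tag{A.1}$$

**Proof of Lemma 2.** *Upper bound.* We use the estimate behind Lemma 9 of Ref. 1. If two patterns differ by at most $\delta$ before time $T$, the largest difference $e(t)$ between activations satisfies $e(t+1)\le C_0(e(t)+\delta)$. Hence

$$e(t)\le C^T\delta\qquad(t\le T),\tag{A.2}$$

where $C$ depends only on the scheme. An $O(T)$-approximation of $w$ therefore determines the first $T$ outputs to within $1/4$. Exact simulation with the approximate weights involves rationals of polynomial length. Thus $\mathbf P[w]\subseteq\mathbf R[w]$. Trying $T=1,2,\dots$ also shows that every language in $\mathbf{DEC}[w]$ is recursive in every name of $w$.

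Names of $w$ and of $w^\circ$ are computable from each other in polynomial time, so $\mathbf R[w^\circ]=\mathbf R[w]$. It remains to show that networks driven by $w^\circ$, or by $w$ itself if it is bi-valued, decide every $L\in\mathbf R[w]$ in polynomial time.

*Fetching.* In both cases, a program can load any requested $w_i(s)$, with $s\le k$, into a register.

With $w^\circ$, it first lets enough rounds pass that each round contains $w(k)$ and each showing outlasts its own reaction time. For each request, it waits for a new round, counts showings, and copies the value. Since round $m$ ends at time $O(m^3)$, polynomially many requests take polynomial time.

With a bi-valued $w$, suppose that $w_i$ takes the values $r<r'$. For suitable rationals $K$ and $q$, the cell $\sigma(K(w_i(t)-q))$ indicates whether $w_i(t)=r'$. These bits are stored on a stack, as in Lemma 12 of Ref. 1. The numbers $r,r'$ are copied into registers at the fixed times of their first occurrences. A request is answered by looking up a bit and copying one of these registers. Constant components are simply copied.

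*Rounding.* We use shifted copies of the computation, a device familiar from neural approximation theory [13]. On input $u$, let $k$ be a polynomial in $|u|$ such that $L(u)$ can be computed in polynomial time from any $k$-approximation. There are $m=d(k+1)$ numbers to approximate. Let $H$ be the least power of two with $H\ge4m$, put $\eta=2^{-k}/H$, and define

$$q_{j,l}=(j+l/H)2^{-k}\qquad(0\le j<2^k,\ 0\le l<H).$$

Say that $x$ *spoils* $l$ if $q_{j,l}<x<q_{j,l}+\eta$ for some $j$. These open intervals are disjoint, so each $x$ spoils at most one $l$. If $x$ does not spoil $l$, binary search with the comparisons (A.1) finds the number $J$ of indices $j$ with $q_{j,l}<x$. Then $|x-J2^{-k}|\le2^{-k}$.

The network consists of a master and a worker. For each $l$, the master resets all worker cells to $0$ by a strong inhibitory pulse. It passes $u$ and $l$ to the worker, and then fetches and passes the $m$ numbers one at a time. The worker rounds them using the thresholds $q_{j,l}$ and computes $L(u)$ from the resulting table. The master allows each task its polynomial time bound. It then adds $1/H$ times the worker's answer cell to a register $y$, using repeated halving.

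The master's control never depends on the worker. A spoiled run may corrupt the worker, but it only contributes some number in $[0,1/H]$ to $y$. At most $H/4$ runs are spoiled, so finally $|y-L(u)|\le1/4$. The master outputs $\sigma(2y-1/2)=L(u)$. □

This procedure can be called repeatedly as a subroutine. In particular, for static $r$,

$$\gamma\in\mathbf R[r]\quad\Longrightarrow\quad\mathbf{REC}^\gamma\subseteq\mathbf{DEC}[r].\tag{A.3}$$

The next two lemmas provide the diagonalizations. The first is an exact pair argument.

**Lemma 10.** *Every advice system $D$ has selections $\mu,\nu$ with $\mathbf R(D)=\mathbf P^\mu\cap\mathbf P^\nu$.*

**Proof.** Give $X=\prod_nD_n$ the product topology. For clocked machines $M,M'$, the set
$$E_{M,M'}=\{(\mu,\nu)\in X^2:L(M,\mu)=L(M',\nu)\}$$
is closed, so its boundary is nowhere dense. By Baire's theorem, some $(\mu,\nu)$ avoids all these boundaries.

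Suppose that $L=L(M,\mu)=L(M',\nu)$. Then $(\mu,\nu)$ is interior to $E_{M,M'}$. Hence $L(M,\mu')=L$ for every $\mu'$ sharing a certain finite prefix with $\mu$. Hard-wiring this prefix into $M$ shows that $L\in\mathbf R(D)$. The reverse inclusion is immediate. □

We give the patterns of a fixed dimension the product topology. A *continuum* is a nonempty compact connected set. Decreasing intersections and inverse limits of metric continua are continua [14].

**Lemma 11.** *Let $\mathcal K_0\neq\emptyset,\mathcal K_1,\dots$ be families of continua of patterns. Suppose that every nonempty relatively open subset of a member of $\mathcal K_i$ contains a member of $\mathcal K_{i+1}$. Then there are sets $K_i\in\mathcal K_i$ and a pattern $w\in\bigcap_iK_i$ with the following property. Whenever $\mathcal N[w]$ decides a language, there is $i$ such that $\mathcal N[v]$ and $\mathcal N[w]$ have identical outputs for all $v\in K_i$.*

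**Proof.** Enumerate the schemes as $\mathcal N_0,\mathcal N_1,\dots$ and choose any $K_0\in\mathcal K_0$. For a fixed input and time, each output of $\mathcal N_i[v]$ is continuous in $v$. Therefore the set $U_i$ of those $v\in K_i$ for which some output lies strictly between $0$ and $1$ is relatively open. Choose $K_{i+1}\in\mathcal K_{i+1}$ inside $U_i$ if $U_i\ne\emptyset$, and inside $K_i$ otherwise. By compactness, there is $w\in\bigcap_iK_i$.

If $\mathcal N_i[w]$ decides a language, then $w\notin U_i$, and so $U_i=\emptyset$. Each output is then a continuous Boolean function on the connected set $K_i$, and is constant there. □

**Proof of Theorem 3.** The implications (d)⇒(c)⇒(a) and (b)⇒(a) follow from the definitions and Lemma 2. Lemmas 2 and 10 give (a)⇒(e).

*(e)⇒(d).* We construct a Menger-type continuum, every point of which reveals, at each scale, a prefix of $\alpha$ or a prefix of $\beta$.

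For $k\ge1$, put $m_k=2^{k+4}$ and $M_k=m_1\cdots m_k$. Let $a_k$ and $b_k$ be eight times the integers with binary digits $0\alpha(0)\cdots\alpha(k-1)$ and $1\beta(0)\cdots\beta(k-1)$, respectively. Let $S_k\subseteq\{0,\dots,m_k-1\}^3$ be the union of the three lines

$$(*,a_k,b_k),\qquad(a_k,a_k,*),\qquad(b_k,*,b_k),$$

where $*$ takes all values. Define
$$K=\Big\{\sum_{k\ge1}s_k/M_k:\ s_k\in S_k\Big\}\subseteq[0,1]^3.$$
A *cylinder* is a subset of $K$ obtained by prescribing finitely many initial digits $s_k$.

Every cylinder is a continuum. Indeed, view the elements of $S_k$ as subcubes of a cube. The first line meets each of the other two, so $S_k$ is connected under face adjacency. It also contains a full line in each coordinate direction. Therefore, when two face-adjacent cubes are subdivided according to $S_k$, their retained subcubes are again connected under face adjacency. By induction, a cylinder is a decreasing intersection of connected unions of closed cubes. Moreover, every nonempty relatively open subset of a cylinder contains a cylinder.

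Let $p\in K$ have digits $s_k$. Modulo $m_k$, the vector $M_kp$ belongs to $s_k+[0,1]^3$. Approximate it to within $1/2$, which requires $O(k^2)$ bits of precision, and round each coordinate to a nearest multiple of $8$ modulo $m_k$. The result $(x,y,z)$ still lies on one of the three lines. Return $y$ if $x=y$, and $z$ otherwise. On each line, this rule returns $a_k$ or $b_k$, and the leading bit tells which.

A language in $\mathbf P^\alpha\cap\mathbf P^\beta$ can be decided from a polynomially long prefix of either sequence. Hence it belongs to $\mathbf R[p]=\mathbf P[p]$, for every $p\in K$.

Apply Lemma 11, with every $\mathcal K_i$ the family of cylinders, to obtain $r\in K$. If $L\in\mathbf P[r]$, then $L\in\mathbf P[p]$ for all $p$ in some cylinder. This cylinder contains a point whose digits are eventually $(a_k,a_k,a_k)$. That point has a name computable in polynomial time from $\alpha$, so $L\in\mathbf P^\alpha$ by Lemma 2. The digits $(b_k,b_k,b_k)$ likewise give $L\in\mathbf P^\beta$.

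*(d)⇒(b).* Consider the patterns $v$ with $\|v(t)-r\|_\infty\le2^{-t}$ for all $t$. Each of their names yields a name of $r$ in polynomial time, so $\mathbf P[v^\circ]=\mathbf R[v]\supseteq\mathbf P[r]$.

Prescribing a finite rational prefix of such a pattern leaves a product of boxes, which is a continuum. Let $\mathcal K_i$ consist of the images under the continuous map $v\mapsto v^\circ$ of these continua, for prefixes of length at least $i$. Rational points are dense in the boxes, so Lemma 11 applies. It gives a rational replay $w$, which is stable by Lemma 2.

Every $L\in\mathbf P[w]$ belongs to $\mathbf P[v^\circ]$ for some $v$ consisting of a finite rational prefix followed by the constant $r$. For this $v$, one has $\mathbf P[v^\circ]=\mathbf R[v]=\mathbf R[r]=\mathbf P[r]$. Thus $\mathbf P[w]=\mathbf P[r]$. □

**Proof of Corollary 4.** By Lemma 10 and Theorem 3, every class $\mathbf R(D)$ equals $\mathbf P[r]$ for some $r\in[0,1]^3$. For (a), let $D_n$ consist of the $n$-approximations of $v$ and of $w$, each tagged with its origin. Then $\mathbf R(D)=\mathbf R[v]\cap\mathbf R[w]$. For (b), let $D_n$ consist of all descriptions of length at most $q(n)$ of circuits for $L\cap\{0,1\}^n$. □

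**Proof of Proposition 5.** Let
$$L_w=\{1^s0^j:\ s,j\ge1\text{ and the }j\text{th binary digit of }w(s)\text{ is }1\}.$$
By the Borel–Cantelli lemma, for almost every $w$ there is an integer $c$ such that each $w(s)$ is farther than $2^{-2j-s-c}$ from all multiples of $2^{-j}$, for all $j$. A network can store $w(s)$ when the data line falls from $1$ to $0$, and then find its first $j$ digits by (A.1). Thus $L_w\in\mathbf P[w]$ almost surely.

Suppose that a scheme $\mathcal N$ with $n$ cells decides the reversal of $L_w$ for a set of patterns $w$ of positive measure. Put $m=n+1$. By Fubini's theorem, we can fix all values except $w(1),\dots,w(m)$ so that the set $A\subseteq[0,1]^m$ of successful choices has positive measure.

The state after the input prefix $0^{m+1}$ is a piecewise polynomial map $F:[0,1]^m\to\mathbb R^n$. On $A$, this state and the finitely many earlier Boolean outputs determine the answers on all words $0^j1^s$ with $j>m$. They therefore determine all digits of $w(1),\dots,w(m)$ beyond the $m$th. Hence $F$ is finite-to-one on $A$.

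However, near almost every point, $F$ is smooth and of constant rank less than $m$. In suitable local coordinates it is a projection, so Fubini's theorem gives a fiber meeting $A$ in an uncountable set. This is a contradiction. Since there are countably many schemes, the result follows. □

**Proof of Theorem 6.** *(a)⇒(b).* Write $\mathbf P[w]=\mathbf P^\alpha\cap\mathbf P^\beta$ and let $L\in\mathbf P[w]$. Let $\gamma$ encode, for each $n$, the first circuit for $L\cap\{0,1\}^n$ in length-lexicographic order. If $\mathbf P=\mathbf{NP}$, the polynomial hierarchy collapses, and the first circuit equivalent to a given one is computable in polynomial time (compare Ref. 11). Each of $\alpha,\beta$ yields circuits for $L$ in polynomial time, and hence yields $\gamma$. Thus $L\in\mathbf P^\gamma\subseteq\mathbf P[w]$.

*(b)⇒(c).* Enumerate the countable class $\mathbf P[w]$ and choose a binary pattern for each of its languages by (b). By Theorem 3(e), finite joins of these patterns still have classes contained in $\mathbf P[w]$. The implication (c)⇒(b) is immediate.

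*(b)⇒(a).* Code circuits by words, with the empty word coding the constant $0$. Let $F_n$ be the finite family of subsets of $\{0,1\}^n$ defined by circuits with codes of length at most $n$. View $X=\prod_nF_n$ as a compact space of languages. For $L\in X$, let $D^L_n$ consist of all such codes for $L\cap\{0,1\}^n$.

We have $L\in\mathbf R(D^L)$, and this is the class of a static pattern by Lemma 10 and Theorem 3. By (b), there are clocked machines $M,M'$ such that

$$\begin{gathered}M\text{ computes the same binary sequence }\alpha\text{ from all selections of }D^L,\\ \text{and }L=L(M',\alpha).\end{gathered}\tag{A.4}$$

For fixed $M,M'$, a violation of (A.4) is witnessed by finitely many lengths of $L$. The set of $L\in X$ satisfying (A.4) is therefore closed. Countably many such sets cover $X$. By Baire's theorem, one pair $M,M'$ works for every $L\in X$ with certain prescribed words up to some length $n_0$.

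Let $L^0$ be such a language with no longer words. Fix a selection $\nu^0$ for it whose entries beyond $n_0$ are empty. Given a circuit $\varphi$, regard it as a circuit on $n=\max(|\varphi|,n_0+1)$ inputs by adding unused variables. Replace the $n$th entry of $\nu^0$ by $\varphi$. This gives a selection $\nu^\varphi$ for a language $L^\varphi$ which also satisfies (A.4).

Run $M$ on $\nu^0$ and on $\nu^\varphi$ to compute the two prefixes which $M'$ receives at length $n$. This takes polynomial time. If $\varphi$ is unsatisfiable, then $L^\varphi=L^0$, so the prefixes agree. If $\varphi$ is satisfiable, then $M'$ accepts some word of length $n$ with one prefix and rejects it with the other, so they differ. Hence satisfiability is in $\mathbf P$. □

For Theorem 7, we replace the three crossing lines by a continuum that folds within the plane.

An *interval of level $k\ge1$ and depth $j\ge0$* is a subinterval of $[0,1]$ of the form $[a3^{-kj},(a+1)3^{-kj}]$, with $a$ an integer. Its *children* are its $3^k$ subintervals of level $k$ and depth $j+1$. Let $z$ be the piecewise linear zigzag taking the values $0,1,0,1$ at $0,\frac13,\frac23,1$. For fixed $k$, put $B=3^{k+1}$ and $f_0(x)=x$, and define

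$$f_{j+1}\Big(\frac{a+x}{B}\Big)=(1-f_j(x))\,z\Big(\frac aB\Big)+f_j(x)\,z\Big(\frac{a+1}B\Big)$$

for integers $0\le a<B$ and $x\in[0,1]$. Set $g_k=f_k$. This map is continuous, fixes $0$ and $1$, and has slopes $\pm3^k$. It can be evaluated on rationals in time polynomial in $k$ and their length. On an interval of level $k+1$ and depth $j\le k$, it is an affine copy of $f_{k-j}$. Consequently:

> **(Z)** For $j\le k$, the map $g_k$ sends every interval $I$ of level $k+1$ and depth $j$ onto an interval $J$ of level $k$ and depth $j$, mapping endpoints onto endpoints. If $j<k$, each child of $J$ is the image of exactly one child of $I$ in each third of $I$.

Let $\Omega$ be the inverse limit
$$\Omega=\{(\omega_k)_{k\ge1}:\ \omega_k\in[0,1],\ g_k(\omega_{k+1})=\omega_k\}.$$
The following lemma is a polynomial-time version of the classical planar embedding of such limits [15].

**Lemma 12.** *There is a continuous map $\Phi:\Omega\to[0,1]^2$ such that:*

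(a) *from any name of $\Phi(\omega)$, one can compute $\omega_k$ to within $2^{-n}$ in time polynomial in $k+n$;*

(b) *if the $\omega_k$ are rational, a name of $\Phi(\omega)$ is computable in polynomial time from the sequence $(\omega_k)$.*

**Proof.** Extend $g_k$ by constants outside $[0,1]$, put $\varepsilon_k=2^{-3k^2}$, and let
$$H_k(x,y)=(g_k(x)+\varepsilon_ky,\ x).$$
In the maximum norm, $H_k$ is $4^k$-Lipschitz. Its inverse $(x,y)\mapsto(y,(x-g_k(y))/\varepsilon_k)$ is $4^k/\varepsilon_k$-Lipschitz.

For $q_k=(\omega_k,\omega_{k+1})$, we have $\|H_k(q_{k+1})-q_k\|\le\varepsilon_k$. Put $p_{k,n}=H_k\circ\dots\circ H_{n-1}(q_n)$ for $n\ge k$, so that $p_{k,k}=q_k$. Then
$$\|p_{k,n+1}-p_{k,n}\|\le4^{k+\dots+(n-1)}\varepsilon_n\le4^{-n^2}.$$
Thus $p_{k,n}$ converges, uniformly in $\omega$, to a point $p_k$ satisfying
$$p_k=H_k(p_{k+1}),\qquad\|p_k-p_{k,n}\|\le2\cdot4^{-n^2}.$$
In particular, $p_1\in[-\frac12,\frac32]^2$. Define $\Phi(\omega)=\frac12p_1+(\frac14,\frac14)$. It is continuous, and computing $p_{1,n}$ proves (b).

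For (a), take $m=k+n+2$. The map $H_{m-1}^{-1}\circ\dots\circ H_1^{-1}$ has Lipschitz constant $2^{O(m^3)}$. We can therefore compute $p_m$ to within $4^{-m^2}$, and hence $\omega_m$ to within $3\cdot4^{-m^2}$. Applying $g_k\circ\dots\circ g_{m-1}$ gives $\omega_k$ with error at most $3\cdot4^{-m^2}3^{m^2/2}\le2^{-n}$. All intermediate rationals have polynomial length. □

**Proof of Theorem 7.** A *thread* of depth $j$ is a sequence $J=(J_k)_{k\ge\ell}$, for some $\ell\ge\max(j,1)$, such that $J_k$ has level $k$ and depth $j$, and $g_k(J_{k+1})=J_k$. The set
$$\Omega_J=\{\omega\in\Omega:\omega_k\in J_k\text{ for all }k\ge\ell\}$$
is a continuum, being homeomorphic to an inverse limit of intervals. By (Z), it contains a point $\omega^J$ whose coordinates from level $\ell$ on are endpoints of the $J_k$. This point is computable from $J$ in polynomial time.

Call $J$ *$i$-good* if both of the following hold:

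- $J$ is computable in polynomial time from $\gamma_i$;
- one polynomial-time machine computes $\gamma_i$ from every name of every point of $\Phi(\Omega_J)$.

Let $\mathcal K_i$ consist of the sets $\Phi(\Omega_J)$ with $J$ an $i$-good thread. The constant thread $[0,1]$ is $0$-good. We verify the hypothesis of Lemma 11.

Let $J$ be $i$-good, of depth $j$, and let $U$ be a relatively open subset of $\Omega_J$ containing a point $\omega$. Each coordinate determines the earlier ones continuously. Hence there are $h\ge\ell$ and $\delta>0$ such that $U$ contains every $\omega'\in\Omega_J$ with $|\omega'_h-\omega_h|\le\delta$.

Choose $e>\max(j,h)$ with $3^{-e^2/2}\le\delta$. Let $J'_e\subseteq J_e$ be an interval of level $e$ and depth $e$ containing $\omega_e$. Its image at level $h$ has length at most
$$3^{-e^2}\,3^{1+\dots+(e-1)}\le\delta.$$

Suppose that $J'_k\subseteq J_k$ has been defined, with $k\ge e$. Consider the chain of successive children leading from $J_k$ to $J'_k$. Using (Z), lift it to a chain starting at $J_{k+1}$. At each step, choose the child in the first third if $\alpha_i(k-e)=0$, and the child in the last third otherwise. Let $J'_{k+1}$ be the final interval.

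This defines a thread $J'$ of depth $e$ with $\Omega_{J'}\subseteq U$. It is computable in polynomial time from $J$ and $\alpha_i$, hence from $\gamma_{i+1}$. Conversely, a name of $\Phi(\omega')$, with $\omega'\in\Omega_{J'}$, yields $\gamma_i$ and therefore $J$. By Lemma 12(a), it also yields $\omega'_{k+1}$ to within one tenth of the length of $J_{k+1}$. This tells whether $\omega'_{k+1}$ lies in the first or the last third, and so reveals $\alpha_i(k-e)$. Thus $J'$ is $(i+1)$-good.

Let $r$ be the point given by Lemma 11. Every $\gamma_i$ belongs to $\mathbf R[r]$. Lemma 2 and (A.3) give $\mathbf P^{\gamma_i}\subseteq\mathbf P[r]$ and $\mathbf{REC}^{\gamma_i}\subseteq\mathbf{DEC}[r]$.

Conversely, suppose that $\mathcal N[r]$ decides $L$. Then $\mathcal N[\Phi(\omega^J)]$ decides $L$ in the same time, for some $i$ and some $i$-good $J$. By Lemma 12(b), this point has a name computable in polynomial time from $\gamma_i$. The upper bound in the proof of Lemma 2 gives $L\in\mathbf{REC}^{\gamma_i}$, and $L\in\mathbf P^{\gamma_i}$ if the time is polynomial. □

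**Proof of Theorem 8.** Choose $\alpha_0,\alpha_1,\dots$ successively with the following property. For every polynomial-time machine $M$ with oracle $\gamma_i$, and all sufficiently large $k$, the first $2k$ bits of $\alpha_i$ differ from the output of $M$ on $(1^k,q)$, for every multiple $q\in[0,1]$ of $2^{-k}$.

A random $\alpha_i$ has this property almost surely. Indeed, there are countably many machines, and the failure probabilities at $k$, which are at most $(2^k+1)4^{-k}$, are summable. In particular, $\alpha_i\notin\mathbf P^{\gamma_i}$. Hence $\mathcal C=\bigcup_i\mathbf P^{\gamma_i}$ is not of the form $\mathbf P^\alpha$. By Theorem 7, $\mathcal C=\mathbf P[r]$ for some $r\in[0,1]^2$.

Suppose that $\mathcal C=\mathbf P[(s,\beta)]=\mathbf R[(s,\beta)]$. Then $\beta\in\mathbf P^{\gamma_i}$ for some $i$. Since $\alpha_i\in\mathcal C$, there is a polynomial $p(k)\ge k$ such that the first $2k$ bits of $\alpha_i$ are computable in polynomial time from any $p(k)$-approximation of $(s,\beta)$.

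If a multiple $q\in[0,1]$ of $2^{-k}$ were within $2^{-p(k)}$ of $s$, such an approximation could be built from $q$ and $\gamma_i$. For large $k$, this contradicts the choice of $\alpha_i$. Therefore $s$ is farther than $2^{-p(k)}$ from all these multiples, and any $p(k)$-approximation determines its first $k$ binary digits. Writing $\rho$ for the binary expansion of $s$, we obtain $\mathcal C=\mathbf R[(s,\beta)]=\mathbf P^{\rho\oplus\beta}$, a contradiction. □

**Proof of Theorem 9.** For static $r$, a program can run any $\mathcal N[r]$ step by step in its registers, on words of its choice. Hence $\mathbf{DEC}[r]$ is a Turing ideal, and it is countable because there are countably many schemes. Every countable ideal has the form $\bigcup_i\mathbf{REC}^{\gamma_i}$, so Theorem 7 settles the case $d\ge2$, any further components being set to $0$.

Let $d=1$. The principal ideal $\mathbf{REC}^\alpha$ is realized by the usual encoding $r=\sum_{n\ge0}(2\alpha(n)+1)4^{-n-1}$, whose digits a network can read exactly [3].

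Conversely, let $r\in[0,1]$. If $\mathbf{DEC}[r]$ contains only recursive languages, it is principal. Otherwise, let $\mathcal N[r]$ decide a nonrecursive language. For every rational $q$, the outputs of $\mathcal N[q]$ and $\mathcal N[r]$ then differ on some word at some time. A program can search for this difference, because the former outputs are computable rationals and the latter are Boolean. By (A.2), the difference yields an integer $n$ with $|r-q|>2^{-n}$.

The program can consequently compare $r$ exactly with any dyadic $q$, using (A.1). It thus computes the binary expansion $\rho$ of $r$ as a subroutine, and $\mathbf{REC}^\rho\subseteq\mathbf{DEC}[r]$. The reverse inclusion holds because $\rho$ computes a name of $r$. □

## References

1. J. Cabessa and H. T. Siegelmann, The super-Turing computational power of plastic recurrent neural networks, *Int. J. Neural Syst.* **24**(8) (2014) 1450029.
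2. H. T. Siegelmann and E. D. Sontag, On the computational power of neural nets, *J. Comput. Syst. Sci.* **50**(1) (1995) 132–150.
3. H. T. Siegelmann and E. D. Sontag, Analog computation via neural networks, *Theor. Comput. Sci.* **131**(2) (1994) 331–360.
4. J. L. Balcázar, R. Gavaldà and H. T. Siegelmann, Computational power of neural networks: A characterization in terms of Kolmogorov complexity, *IEEE Trans. Inf. Theory* **43**(4) (1997) 1175–1183.
5. J. Cabessa and Y. Strozecki, Refined Kolmogorov complexity of analog, evolving and stochastic recurrent neural networks, arXiv:2309.17032.
6. J. S. Miller, Degrees of unsolvability of continuous functions, *J. Symb. Log.* **69**(2) (2004) 555–584.
7. T. Kihara, On a metric generalization of the tt-degrees and effective dimension theory, arXiv:1803.03753.
8. C. Spector, On degrees of recursive unsolvability, *Ann. Math.* **64** (1956) 581–592.
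9. K. Ambos-Spies, On the structure of polynomial time degrees, in *Proc. STACS 84* (Springer, 1984).
10. R. Gavaldà and O. Watanabe, On the computational complexity of small descriptions, *SIAM J. Comput.* **22**(6) (1993) 1257–1275.
11. B. Barak, O. Goldreich, R. Impagliazzo, S. Rudich, A. Sahai, S. Vadhan and K. Yang, On the (im)possibility of obfuscating programs, *J. ACM* **59**(2) (2012).
12. S. Goldwasser and G. N. Rothblum, On best-possible obfuscation, *J. Cryptol.* **27**(3) (2014) 480–505.
13. J. Lu, Z. Shen, H. Yang and S. Zhang, Deep network approximation for smooth functions, *SIAM J. Math. Anal.* **53**(5) (2021) 5465–5506.
14. S. B. Nadler, Jr., *Continuum Theory: An Introduction* (Marcel Dekker, 1992).
15. R. D. Anderson and G. Choquet, A plane continuum no two of whose nondegenerate subcontinua are homeomorphic: An application of inverse limits, *Proc. Amer. Math. Soc.* **10** (1959) 347–353.
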